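\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{co}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{When does marginal equivalence\\ yield a valid likelihood?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginally equivalent Bayesian models share one integrated likelihood for the parameter of interest. We ask whether it behaves like a likelihood under each of the equivalent sampling models. For $v$-spherical distributions on $\bbR^n$ with convex, possibly asymmetric contours, we prove that it is Fisher consistent under every density generator when $n\ge3$. The statement fails for $n\le2$, and it fails without convexity. We then determine the scale priors $\sigma^{q-1}d\sigma$, $q<n$, whose likelihood ratios have expectation at most one. For elliptical contours the condition is $q\ge2$. For all convex contours it is $q\ge q_n$, where $q_n\sim\sqrt{n/e}$. Both results rest on new inequalities for the cone measure of a convex body. For affine shapes in $\bbR^k$, Fisher consistency holds exactly when there are at least $k+3$ landmarks.

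\smallskip\noindent
{\it Key words}: cone measure, Fisher consistency, incidental parameter, marginal equivalence, relatively invariant measure, $v$-spherical distribution.

\smallskip\noindent
{\it MSC2020}: 62F15, 62H12, 52A40.
\end{abstract}

\section{Introduction}

Integrating out a nuisance parameter can erase every difference between two sampling models. The resulting Bayesian models are then called marginally equivalent (Osiewalski and Steel \cite{OS}). Their users agree about the parameter of interest, but they could all be wrong. In this paper we ask whether their common inference is right, whichever model generated the data.

Fern\'andez, Osiewalski and Steel \cite{FOS} established marginal equivalence for $v$-spherical distributions on $\bbR^n$ under the prior $d\sigma/\sigma$ for the scale. Kamiya \cite{K} extended it to general groups and all relatively invariant priors. Under the prior $\sigma^{q-1}d\sigma$, his theorem gives the integrated likelihood $v(x-\mu)^{q-n}$ for the location $\mu$, whatever the density generator. This function is not integrable in $x$. Since the orbits of the scale group move with $\mu$, it is not the likelihood of an invariant statistic either. Hence the usual likelihood inequalities need not hold for it.

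The question matters when many observations share $\mu$ and each has its own scale. For normal errors this is an example of Bartlett \cite{Ba} and Neyman and Scott \cite{NS}; for rates of estimation see \cite{CDKL,CV}. Battey and Reid \cite{BR} derive consistency under a misspecified nuisance distribution from symmetries of the parametrization, and Zhang \cite{Z} studies Haar-integrated likelihoods with incidental parameters. Two special cases of our question yield to classical tools. For elliptical $v$ one has Newtonian potential theory. For decreasing generators, the expected log-likelihood can be handled by rearrangement, much as in Anderson \cite{A}. Marginal equivalence, however, covers arbitrary contours and non-monotone generators. To our knowledge the question has not been considered in that generality.

Our answer has a geometric form. Let $v$ be the gauge of a convex body in $\bbR^n$ with the origin in its interior, and let $Z$ follow the cone measure on its boundary. We show that
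\[
\E\log v(Z+u)>0\qquad(u\ne0,\ n\ge3).
\]
We also show that the largest $\alpha$ such that
\[
\E\,v(Z+u)^{-\alpha}\le1\qquad\text{for all such $v$ and all $u\in\bbR^n$}
\]
is $n-(1+o(1))\sqrt{n/e}$. For ellipsoids it is Newton's exponent $n-2$.

Section \ref{sec:model} recalls the models and defines the two properties we study. Section \ref{sec:F} treats Fisher consistency, and Section \ref{sec:S} treats validity in finite samples. The $v$-spherical distribution is our running example. In Section \ref{sec:ex} we turn to the other two examples of \cite{K}, affine shapes and principal component analysis (PCA). Section \ref{sec:end} contains final remarks.

\section{Sampling models and the common likelihood}\label{sec:model}

In this section we formulate the question in the framework of \cite{K}.

Let groups $H$ and $G$ act on the sample space, the latter possibly after removal of a null set. Let $\lambda$ be relatively invariant under both, with multipliers $\chi_H$ and $\chi_G$. Let $w$ be a $G$-valued map with $w(gx)=gw(x)$; in \cite{K} it is written $r(x)s(z(x))$. The sampling densities with respect to $\lambda$ are
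\[
p(x\,|\,h,g;f)=\frac{f(g^{-1}w(h^{-1}x))}{\chi_H(h)\chi_G(g)} .
\]
They depend on $h$ and $g$ through cosets $[h]$ and $[g]$ modulo compact subgroups. Give $[g]$ a relatively invariant prior with multiplier $m$. By Theorem 4.1 of \cite{K}, the integral over $[g]$, when finite, is a constant multiple of
\[
p(x,[h])=\frac{m(w(h^{-1}x))}{\chi_H(h)\,\chi_G(w(h^{-1}x))},
\]
and only the constant involves $f$. We call $p(x,[h])$ the \emph{common likelihood}.

Let $x\sim p(x\,|\,h_*,g;f)$ and put $\Lambda(x,[h])=p(x,[h])/p(x,[h_*])$. We say that the common likelihood is
\begin{itemize}
\item \emph{Fisher consistent} if $\E\log\Lambda(x,[h])\in[-\infty,0)$ for all $f$, $g$ and $[h]\ne[h_*]$;
\item \emph{safe} if $\E\,\Lambda(x,[h])\le1$ for all $f$, $g$, $[h]$ and $[h_*]$.
\end{itemize}
The likelihood of an identifiable model has both properties. The second is the central condition of van Erven et al.\ \cite{vE}, required here under every equivalent model.

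Safety has the following standard consequence (cf.\ \cite{WR}). Let $x_1,x_2,\dots$ be independent, with a common $[h_*]$ and arbitrary $g_i$ and $f_i$. Give $[h]$ a proper prior $\Pi$ and the $[g_i]$ independent priors as above. The posterior has $\Pi$-density $\pi_N([h])\propto\prod_{i\le N}p(x_i,[h])$. Under safety, $1/\pi_N([h_*])=\int\prod_{i\le N}\Lambda(x_i,[h])\,\Pi(d[h])$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the sets $\{\pi_N>\varepsilon\}$ contain $[h_*]$ for all $N$ simultaneously with probability at least $1-\varepsilon$.

\begin{example}\label{ex:v}
Let $v:\bbR^n\to[0,\infty)$ be continuous, positive off the origin and positively homogeneous of degree one. The $v$-spherical densities are $\sigma^{-n}f(v(x-\mu)/\sigma)$. Take the prior $\sigma^{q-1}d\sigma$ with $q<n$. Then
\[
p(x,\mu)=v(x-\mu)^{-\alpha},\qquad \alpha:=n-q .
\]
Write $x-\mu_*=RZ$ with $R=v(x-\mu_*)$. Then $R$ and $Z$ are independent, and the law of $Z$ does not depend on $f$ or $\sigma$ \cite{FOS,KTK}. It is the \emph{cone measure}, the law of $x/v(x)$ for $x$ uniform on $\{v\le1\}$. The variable $R$ may have any density, and
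\[
\Lambda(x,\mu)=v\bigl(Z+(\mu_*-\mu)/R\bigr)^{-\alpha}.
\]
Put $\ell_\alpha(s)=(1-s^{-\alpha})/\alpha$, $\ell_0=\log$ and
\[
J_\alpha(u)=\E\,\ell_\alpha(v(Z+u)).
\]

Let $n\ge2$ and $u\ne0$. The direction of $Z$ has a bounded density on the unit sphere, so
\begin{equation}\label{eq:dom}
v(Z+\theta u)\ge c\dist(Z,\bbR u),\qquad \E\dist(Z,\bbR u)^{-a}<\infty\quad(a<n-1).
\end{equation}
For $0\le\alpha<n-1$, dominated convergence therefore shows that $J_\alpha(\theta u)$ is continuous in $\theta$. It is also continuous in $v$ under uniform convergence on the sphere.

Fisher consistency holds if $J_0>0$ off the origin, and it fails if $J_0(u)<0$ for some $u$. Safety holds if and only if $J_\alpha\ge0$ everywhere. For the negative assertions, take $R$ uniform on a short interval around $1$ and use continuity or Fatou's lemma.

Finally, write a point of $\bbR^n$ as $\rho(\zeta+tu)$ with $\rho>0$ and $\zeta$ a unit vector orthogonal to $u$. Lebesgue measure becomes $|u|\rho^{n-1}d\rho\,dt\,d\zeta$. With $\phi_\zeta(t)=v(\zeta+tu)$, integration over $\rho\le1/\phi_\zeta(t)$ gives
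\begin{equation}\label{eq:slice}
J_\alpha(\theta u)=c_{v,u}\int d\zeta\int_{\bbR}
\ell_\alpha\!\left(\frac{\phi_\zeta(t+\theta\phi_\zeta(t))}{\phi_\zeta(t)}\right)\phi_\zeta(t)^{-n}\,dt,
\qquad c_{v,u}>0 .
\end{equation}
\end{example}

We fix some notation for the inner integral. A \emph{profile} is a positive, strictly convex $C^1$ function $\phi$ on $\bbR$ that grows linearly at both ends. A convex $v$ can be approximated by convex gauges for which every $\phi_\zeta$ is a profile: average $v$ smoothly over small rotations and add $\varepsilon|x|$. For a profile, write
\[
T(t)=t+\phi(t),\qquad x(t)=\phi(t),\qquad y(t)=\phi(T(t)).
\]
The chord of $\phi$ over $[t,T(t)]$ has slope $y/x-1$. Hence
\begin{equation}\label{eq:chord}
x'\le y/x-1\le\phi'(T),\qquad y'=\phi'(T)(1+x').
\end{equation}
Translating $\phi$, or replacing it by $\phi(ct)/c$, does not change the sign of the integrals studied below. So we always assume $\min\phi=\phi(0)=1$. There is a $t_1\in[-\infty,0)$ with $\phi'>-1$ on $(t_1,\infty)$ and $\phi'<-1$ on $(-\infty,t_1)$. Thus $T$ increases on the first interval and decreases on the second. When $t_1$ is finite, $x_1$ and $y_1$ denote the values of $x$ and $y$ there.

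\section{Fisher consistency}\label{sec:F}

In this section we prove that the expected common log-likelihood decreases along every ray from the true location.

\begin{theorem}\label{th:F}
Let $n\ge3$, let $v$ be convex and let $0\le\alpha\le(n-3)/2$. For $u\ne0$, the function $\theta\mapsto J_\alpha(\theta u)$ is positive and nondecreasing on $(0,\infty)$. In particular $J_0>0$ off the origin, so the common likelihood is Fisher consistent for every $q<n$.
\end{theorem}

We need a local lemma and a global one.

\begin{lemma}\label{le:loc}
Let $v$ be convex, $u\ne0$ and $\alpha\ge0$. Then $Q:=\E\{\partial_uv(Z)\}^2$ is positive, and
\[
J_\alpha(\theta u)=\tfrac12(n-2-\alpha)Q\,\theta^2+o(\theta^2)\qquad(\theta\downarrow0).
\]
\end{lemma}

\begin{proof}
The derivative $\partial_uv$ exists almost everywhere, is bounded and is homogeneous of degree $0$. If $Q=0$, then $v$ would be constant along lines parallel to $u$, which is impossible.

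The function $j(\theta)=\E\,v(Z+\theta u)-1$ is convex with $j(0)=0$, so $rj(\theta/r)$ is nonincreasing in $r>0$. Let $RZ$ have density $f(v(x))$, with $f$ smooth and compactly supported in $(0,\infty)$. Then
\[
\frac{d}{d\theta}\E\{Rj(\theta/R)\}=\int\partial_uv(x)\,f(v(x-\theta u))\,dx .
\]
At $\theta=0$ the integrand is a derivative of a compactly supported Lipschitz function, so the integral vanishes. Its derivative at $\theta=0$ is $-\int(\partial_uv)^2f'(v)\,dx=(n-1)Q\,\E R^{-1}$. Choosing $f$ supported in $[1,1+\varepsilon]$ bounds $j$ from below, and choosing it in $[1-\varepsilon,1]$ bounds $j$ from above. Thus $j(\theta)=\frac12(n-1)Q\theta^2+o(\theta^2)$.

Now $\Delta=v(Z+\theta u)-1$ is uniformly $O(\theta)$, and $\E\Delta^2=Q\theta^2+o(\theta^2)$. The claim follows from $\ell_\alpha(1+\Delta)=\Delta-\frac12(\alpha+1)\Delta^2+O(|\Delta|^3)$.
\end{proof}

\begin{lemma}\label{le:mono}
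Let $a\ge b\ge1$. For every profile, the function $I=x^{-a-1}y^{-b}\phi'(T)$ satisfies $\int_\bbR I\,dt\ge0$.
\end{lemma}

\begin{proof}
If $T\ge0$ everywhere, then $I\ge0$. Otherwise let $t_0\in(t_1,0)$ be the largest zero of $T$, and put $x_0=\phi(t_0)$. For $x\ge y>0$ define
\[
\Psi(x,y)=\int_y^\infty\max(x,s)^{-a}s^{-b-1}ds
=\frac{x^{-a}(y^{-b}-x^{-b})}{b}+\frac{x^{-a-b}}{a+b}.
\]

On $(t_0,\infty)$, $y$ increases from $1$ to $\infty$, and $x\le\max(x_0,y)$. By \eqref{eq:chord}, $\phi'(T)=y'/(1+x')\ge xy'/y$. Therefore
\begin{equation}\label{eq:gain}
\int_{t_0}^\infty I\,dt\ge\int_{t_0}^\infty x^{-a}y^{-b-1}y'\,dt\ge\Psi(x_0,1).
\end{equation}

On $(t_1,t_0)$ we have $x>y$, $x'<0$ and $y'<0$. Put $\beta=-\phi'(T)$, which decreases in $t$ there. By \eqref{eq:chord}, $0\le\beta\le1-y/x$ and $\beta=|y'|+\beta|x'|$. Since $a\ge b\ge1$,
\begin{align*}
-\partial_x\Psi&=\tfrac ab\,x^{-a-1}y^{-b}\{1-(y/x)^b\}\ge\beta x^{-a-1}y^{-b},\\
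-\partial_y\Psi&=x^{-a}y^{-b-1}\ge x^{-a-1}y^{-b}+\beta x^{-a}y^{-b-1}.
\end{align*}
Hence $\frac d{dt}\Psi(x,y)\ge-I+\beta x^{-a}y^{-b-1}|y'|$. Together with \eqref{eq:gain}, this gives
\begin{equation}\label{eq:reserve}
\int_t^\infty I\ge\Psi(x(t),y(t))+\int_t^{t_0}\beta x^{-a}y^{-b-1}|y'|,\qquad t_1<t<t_0 .
\end{equation}
If $t_1=-\infty$, the proof is complete.

Otherwise let $t\downarrow t_1$ in \eqref{eq:reserve}, and fix $s\in[t_1,t_0]$. On $[t_1,s]$ we have $\beta\ge\beta(s)$ and $x\le x_1$. So the first term on the right is at least $\beta(s)x_1^{-a}y_1^{-b}/b$, and the second is at least $\beta(s)x_1^{-a}\{y(s)^{-b}-y_1^{-b}\}/b$. Maximizing the sum over $s$, we obtain
\[
\int_{t_1}^\infty I\,dt\ge\frac{Sx_1^{-a}}b,\qquad
S:=\max_{\tau\ge T(t_1)}\{-\phi'(\tau)\phi(\tau)^{-b}\}>0 .
\]
For $t<t_1$ we have $T(t)\ge T(t_1)$ and $|x'|\ge1$, so $I\ge-Sx^{-a-1}|x'|$. Thus $\int_{-\infty}^{t_1}I\,dt\ge-Sx_1^{-a}/a$. Since $a\ge b$, the lemma follows.
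\end{proof}

\begin{proof}[Proof of Theorem \ref{th:F}]
For monotonicity we may assume, by approximation, that all $\phi_\zeta$ are profiles. Since $\alpha+1<n-1$, \eqref{eq:dom} allows us to differentiate \eqref{eq:slice} in $\theta$. After rescaling $u$, it suffices to do so at $\theta=1$. The inner integral becomes that of Lemma \ref{le:mono} with $a=n-2-\alpha$ and $b=\alpha+1$, and $a\ge b$ by assumption. Positivity then follows from Lemma \ref{le:loc}.
\end{proof}

Neither assumption on $n$ and $v$ can be removed.

\begin{example}{\bf (Continuing Example \ref{ex:v}: low dimensions.)}
For $n=1$ and $v(x)=|x|$, we have $J_0(u)=\frac12\log(1-u^2)<0$ for $0<|u|<1$.

For $n=2$, take $u=(1,0)$ and the convex function $v(x)=|x|+\varepsilon\langle x,u\rangle$. Both profiles equal $\phi(t)=\sqrt{1+t^2}+\varepsilon t$. By \eqref{eq:slice}, the $i$th derivative of $J_0(\theta u)$ at $0$ is a positive multiple of $\int\phi^{i-2}(\log\phi)^{(i)}dt$. This vanishes for $i=1,2$. For $i=3$, integration by parts gives
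\[
\frac12\int\frac{\phi'^3}{\phi^2}\,dt
=\frac12\int_{-\pi/2}^{\pi/2}\frac{(\sin s+\varepsilon)^3}{(1+\varepsilon\sin s)^2}\,ds
=\frac{3\pi}8\varepsilon+O(\varepsilon^2).
\]
For small $\varepsilon>0$, therefore, $J_0(\theta u)<0$ for all small $\theta<0$.
\end{example}

\begin{example}{\bf (Continuing Example \ref{ex:v}: nonconvex contours.)}
Let $n\ge2$ and $|u|=1$. Choose a positive continuous $\phi_0$ equal to $3-t$ on $[0,1]$ and to $\sqrt{1+t^2}$ for $|t|\ge2$. Define $v$ by
\[
v(\zeta+tu)=\min\{\phi_0(t),\ \varepsilon+|t-3|/\delta\}\quad\text{for all }\zeta .
\]
Fix $\varepsilon<1$ and let $\delta\downarrow0$. These functions $v$ are continuous, and are uniformly bounded above and away from zero on the sphere. By dominated convergence, the inner integral in \eqref{eq:slice}, with $\alpha=0$ and $\theta=1$, tends to its value for $\phi_0$ plus
\[
\log\frac{\varepsilon}{\phi_0(3)}\int_{\{t:\ t+\phi_0(t)=3\}}\phi_0^{-n}\,dt .
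\]
The domain of integration contains $[0,1]$. So $J_0(u)<0$ if first $\varepsilon$ and then $\delta$ is taken small.
\end{example}

Theorem \ref{th:F} gives posterior consistency in the regression model of \cite[Example 3.5]{K}, where $\mu$ lies in a proper subspace. A mixture over $\sigma$ and $f$ is again $v$-spherical, so the following result covers observations whose scales and generators are drawn at random.

\begin{co}
Let $n\ge3$, $q<n$, and let $v$ be convex. Let $\Pi$ be a proper prior on a subspace $V\ne\bbR^n$, with $\mu_*$ in its support. Let $x_1,x_2,\dots$ be i.i.d.\ and $v$-spherical about $\mu_*$, with $\E\log(1+1/R)<\infty$. Then the posterior probability of $\{|\mu-\mu_*|\ge\varepsilon\}$ tends to $0$ almost surely for every $\varepsilon>0$.
\end{co}

\begin{proof}
We follow Wald \cite{W}. Almost surely, $\log\Lambda(x,\mu)$ is continuous in $\mu\in V$ and tends to $-\infty$ at infinity. It is bounded above by the integrable variable $C-\alpha\log\dist(Z,V)$. By Theorem \ref{th:F} and monotone convergence, each point of the compact set $\{\mu\in V:|\mu-\mu_*|\ge\varepsilon\}\cup\{\infty\}$ has a neighbourhood over which $\sup\log\Lambda$ has negative mean. By the strong law, there is $c>0$ such that eventually $\prod_{i\le N}\Lambda(x_i,\mu)\le e^{-cN}$ on this set. For $|\mu-\mu_*|\le\delta$ the product is at least $\prod_{i\le N}(1+C\delta/R_i)^{-\alpha}$, which eventually exceeds $e^{-cN/2}$ if $\delta$ is small.
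\end{proof}

\section{Safe priors}\label{sec:S}

Marginal equivalence and Fisher consistency do not distinguish between the exponents $q<n$. In this section we show that safety does.

\begin{theorem}\label{th:S}
Consider $v$-spherical distributions with the prior $\sigma^{q-1}d\sigma$, $q<n$.
\begin{enumerate}
\item[\rm(i)] If $n\ge3$ and $v$ is convex, safety requires $q\ge2$. For elliptical $v$ this condition is sufficient.
\item[\rm(ii)] For $n\ge4$, the exponents that are safe for every convex $v$ form an interval $[q_n,n)$, where $q_n\le(n+3)/2$ and $e\,q_n(q_n-1)\ge n-1$.
\item[\rm(iii)] As $n\to\infty$, $q_n\sim\sqrt{n/e}$.
\end{enumerate}
\end{theorem}

Put $F(x,y)=x^{-q}y^{-\alpha}-x^{-n}$. At $\theta=1$, the inner integral in \eqref{eq:slice} equals $-\alpha^{-1}\int F(x,y)\,dt$. The main step is the following lemma.

\begin{lemma}\label{le:S}
Fix $c>e^{-1/2}$, and let $q=c\sqrt n$ and $\alpha=n-q$. For all $n\ge n_0(c)$, every profile satisfies $\int_\bbR F(x,y)\,dt\le0$.
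\end{lemma}

\begin{proof}
All $o(\cdot)$ and $O(\cdot)$ terms below depend only on $n$ and $c$. On $(t_1,\infty)$ we use $\tau=T(t)\in(\tau_1,\infty)$ as the variable, so that $x=\tau-t$ and $y=\phi(\tau)$. Put $\gamma=1-y/x$. It is minus the slope of the chord over $[t,\tau]$, so it decreases strictly in $\tau$. Define
\[
U(x,y)=\int_x^\infty F(s,y)\,ds,\qquad
\psi(\gamma)=\frac\alpha n+\frac qn(1-\gamma)^n-(1-\gamma)^q .
\]
Then $\psi(0)=0$, $\psi(1)=\alpha/n$ and $\psi'(\gamma)=q(1-\gamma)^{q-1}\{1-(1-\gamma)^\alpha\}$. We have
\begin{equation}\label{eq:F}
F=\frac\alpha n(y^{-n}-x^{-n})-y^{-n}\psi(\gamma)=\frac{y^{-n}(1-\gamma)\psi'(\gamma)}q .
\end{equation}
On $(0,1)$ the ratio $\psi'(\gamma)/\gamma$ decreases, which gives the first of the bounds
\begin{equation}\label{eq:psi}
\gamma\psi'\le2\psi,\qquad 0\le\psi'\le q\min(1,n\gamma).
\end{equation}
Finally, suppose that $\phi\le b$ on an interval $B$ and that $\phi$ takes the value $a$ in $B$. By convexity, the average of $\phi^{-n}$ over $B$ is at least the average of $s^{-n}$ over $[a,b]$. Since $(1-z)^{n-1}\le\{1+(n-1)z\}^{-1}$ on $[0,1]$, it follows that
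\begin{equation}\label{eq:C}
a^{1-n}\le\frac b{|B|}\Bigl\{1+n\Bigl(1-\frac ab\Bigr)\Bigr\}\int_B\phi^{-n}.
\end{equation}

\smallskip\noindent
\emph{Step 1: the part where $x\le y$.}
Let $t_*\ge t_1$ be a point at which $x\le y$, and put $\tau_*=T(t_*)$ and $y_*=\phi(\tau_*)$. Then $\tau_*>0$. We claim that
\begin{equation}\label{eq:right}
\int_{t_*}^\infty F\,dt\le-\frac{\alpha\,y_*^{1-n}}{n-1}-\frac\alpha n\int_{t_*}^{\tau_*}(\phi^{-n}-y_*^{-n}).
\end{equation}
For $t\ge t_*$ we have $x\le y$ and $-F=x^{-q}\int_x^y\alpha s^{-\alpha-1}ds$. We integrate in $t$ first. The levels $s\le y_*$ contribute $\int_{t_*}^{\tau_*}\phi^{-q}(\phi^{-\alpha}-y_*^{-\alpha})$. By Young's inequality this is at least $\frac\alpha n\int_{t_*}^{\tau_*}(\phi^{-n}-y_*^{-n})$, which is nonnegative.

For a level $s>y_*$, choose $t_s>t_*$ with $y(t_s)=s$. On $[t_s,T(t_s)]$ we have $x\le s\le y$. This interval has length $\phi(t_s)$, and comparison with the chord shows that $\phi^{-2}$ has average at least $1/(s\phi(t_s))$ on it. So the integral of $\phi^{-q}$ over it is at least $s^{1-q}$. Integration over $s>y_*$ proves \eqref{eq:right}.

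Suppose that $x\le y$ on all of $(t_1,\infty)$. Then $t_1$ is finite, since otherwise $T>0$ would keep $y$ bounded as $t\to-\infty$. For $t<t_1$ we have $y\ge y_1$ and $|x'|\ge1$, so
\[
\int_{-\infty}^{t_1}F\,dt\le U(y_1,y_1)=\frac{\alpha\,y_1^{1-n}}{(q-1)(n-1)} .
\]
In this case \eqref{eq:right} with $t_*=t_1$ proves the lemma. From now on we may therefore take $t_*\in(t_1,0)$ to be the point where $x=y$. Note that $\tau_*-t_*=y_*$.

\smallskip\noindent
\emph{Step 2: a stopped integral.}
For $\omega\in(\tau_1,\tau_*]$ put
\begin{align*}
D(\omega)&=\int_{t(\omega)}^\infty F\,dt+U(x(\omega),y(\omega)),\\
W(\omega)&=\int_\omega^{\tau_*}y^{-n}\psi(\gamma)\,d\tau+\frac\alpha n\int_{t(\omega)}^\omega\phi^{-n}.
\end{align*}
Thus $D(\omega)$ is the value $\int F\,dt$ would have if $\phi$ had slope $-1$ to the left of $t(\omega)$. In this step and the next we show that, for large $n$,
\begin{equation}\label{eq:DW}
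D(\omega)\le-\eta W(\omega),\qquad \eta:=\tfrac12\{1-(ec^2)^{-1}\}>0 .
\end{equation}

On $[t(\omega),t_*]$ we have $dt=d\tau+|dx|$. Consequently
\[
\int_\omega^{\tau_*}(y^{-n}-x^{-n})\,d\tau
\le\int_{t_*}^{\tau_*}\phi^{-n}-\int_{t(\omega)}^\omega\phi^{-n}+\frac{y_*^{1-n}}{n-1}.
\]
Combining this with the first formula in \eqref{eq:F} and with \eqref{eq:right}, we get
\begin{equation}\label{eq:D1}
D(\omega)\le\int_{t(\omega)}^{t_*}F\,|x'|\,dt+U(x(\omega),y(\omega))-W(\omega).
\end{equation}

Now use $\gamma\in[0,1)$ as the variable. Let $\bar\tau(\gamma)$ be the corresponding value of $\tau$ when $\gamma\le\gamma(\omega)$, and let $\bar\tau(\gamma)=\omega$ for larger $\gamma$. Put
\[
\bar y(\gamma)=\phi(\bar\tau(\gamma)),\qquad A(\gamma)=\int_{t(\omega)}^{\bar\tau(\gamma)}\phi^{-n}.
\]
Then $A$ is nonincreasing, and $W(\omega)=\int_0^1A\,d\psi$ by Fubini's theorem. The first two terms on the right of \eqref{eq:D1} form the integral of $F\,dx$ along the path $(x,y)=(\bar y/(1-\gamma),\bar y)$. By \eqref{eq:F},
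\[
F\,dx=\frac{\bar y^{\,1-n}}{q(1-\gamma)}\,d\psi+\frac{\bar y^{\,-n}\psi'(\gamma)}q\,d\bar y .
\]
Here $d\bar y\le\gamma\,|d\bar\tau|$ by \eqref{eq:chord}. Using \eqref{eq:psi}, we arrive at
\begin{equation}\label{eq:D2}
D(\omega)\le\frac1q\int_0^1\frac{\bar y^{\,1-n}}{1-\gamma}\,d\psi-\Bigl(1-\frac2q\Bigr)W(\omega).
\end{equation}

\smallskip\noindent
\emph{Step 3: the constant $1/e$.}
Let $\delta=1/\log n$ and $L=1+2\log n$. Define $\tau^\circ>0$ by $\phi(\tau^\circ)^{n-1}=n$. Let $\gamma_2$ be the least $\gamma\ge\delta/q$ with $\bar\tau(\gamma)\le\tau^\circ$, or $\gamma_2=1$ if there is none. We bound $\bar y^{\,1-n}$ in three cases.

(a) Let $\gamma<\gamma_2$. Apply \eqref{eq:C} to $B=[t(\bar\tau),\bar\tau]$ with $b=|B|=x(\bar\tau)$. The choice $a=\bar y$ gives
\begin{equation}\label{eq:YA}
\bar y^{\,1-n}\le(1+n\gamma)A(\gamma),
\end{equation}
which in fact holds for all $\gamma\in[0,1)$. If $\bar\tau>\tau^\circ$, then $0\in B$, and the choice $a=1$ gives $\bar y^{\,1-n}<1/n\le2A(\gamma)$. So for all $\gamma<\gamma_2$,
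\[
\bar y^{\,1-n}\le(2+n\delta/q)A(\gamma).
\]

For $\gamma\ge\gamma_2$, write $\tau_2=\bar\tau(\gamma_2)$, $x_2=x(\tau_2)$ and $y_2=\phi(\tau_2)$. Then $0\le1-y_2/x_2\le\gamma_2$. Since $\bar\tau\le\tau_2\le\tau^\circ$, we also have $\bar y\ge y_2\,n^{-1/(n-1)}$.

(b) If $\bar\tau\ge\tau_2-\delta x_2$, apply \eqref{eq:C} to $B=[t(\tau_2),\bar\tau]$ with $a=\bar y$ and $b=x_2$. This gives
\[
\bar y^{\,1-n}\le\frac{L+n\gamma_2}{1-\delta}\,A(\gamma).
\]

(c) If $\bar\tau<\tau_2-\delta x_2$, apply \eqref{eq:C} to $B=[\bar\tau,\tau_2]$ with $a=\bar y$ and $b=\max(\bar y,y_2)$. Since $\phi'>-1$ on $B$, we have $b\le x_2+|B|\le2|B|/\delta$. Also $W(\omega)\ge A(\gamma_2)\psi(\delta/q)$, and $\psi(\delta/q)\ge\alpha/n-e^{-\delta}\ge\delta/2$ for large $n$. Hence
\[
\bar y^{\,1-n}\le2L\delta^{-1}A(\gamma_2)\le4L\delta^{-2}W(\omega).
\]

For $s\in[0,1)$ we have $\int_s^1(1-\gamma)^{-1}d\psi\le\frac q{q-1}(1-s)^{q-1}$. The function $A$ is nonincreasing and $1_{\{\gamma\ge s\}}/(1-\gamma)$ is nondecreasing. Chebyshev's integral inequality therefore gives
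\[
\int_s^1\frac{A}{1-\gamma}\,d\psi\le\frac{nq}{\alpha(q-1)}(1-s)^{q-1}W(\omega).
\]
Use this with $s=0$ in case (a) and with $s=\gamma_2$ in case (b). Since $\gamma_2(1-\gamma_2)^{q-1}\le1/\{e(q-1)\}$, we obtain
\begin{align*}
\int_0^1\frac{\bar y^{\,1-n}}{1-\gamma}\,d\psi
&\le\frac{nq}{\alpha(q-1)}\left\{2+\frac{n\delta}q+\frac{L+n/\{e(q-1)\}}{1-\delta}+\frac{4L}{\delta^2}\right\}W(\omega)\\
&=(1+o(1))\frac n{eq}\,W(\omega).
\end{align*}
With \eqref{eq:D2}, this proves \eqref{eq:DW}.

\smallskip\noindent
\emph{Step 4: the part where $T$ decreases.}
If $t_1=-\infty$, the lemma follows by letting $\omega\downarrow\tau_1$ in \eqref{eq:DW}, since $U(x,y)\ge0$ for $x\ge y$. If $t_1$ is finite, $D$ extends continuously to $\tau_1$. If moreover $\tau_1\ge0$, then $y\ge y_1$ and $|x'|\ge1$ for $t<t_1$, so $\int_\bbR F\,dt\le D(\tau_1)\le0$.

There remains the case where $t_1$ is finite and $\tau_1<0$. For $\tau\in[\tau_1,0]$, let $\hat t(\tau)\le t_1$ be the other solution of $T(t)=\tau$, and put $\hat x=\tau-\hat t$. Then $|d\hat t|=d\hat x-d\tau$, and the half-line $t<\hat t(0)$ contributes at most $U(\hat x(0),1)$. Define
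\[
\Phi(s,\tau)=\partial_\tau U(s,\phi(\tau))-F(s,y)
=\frac{\alpha|\phi'(\tau)|}{(q-1)y^{\alpha+1}}\,s^{1-q}-F(s,y).
\]
Then $D'(\tau)=\Phi(x,\tau)$. Differentiating $U(\hat x,y)$ in $\tau$ shows that
\[
\int_\bbR F\,dt\le D(\tau_1)+\int_{\tau_1}^0\Phi(\hat x,\tau)\,d\tau .
\]
Put $\rho=x/\hat x$ and $\kappa=\rho^{q-1}$. We have $F(\hat x,y)\ge\rho^qF(x,y)$, and hence
\[
\Phi(\hat x,\tau)\le\kappa D'(\tau)+\kappa(1-\rho)F(x,y).
\]
Since $x$ decreases in $\tau$ and $d\hat x/d\tau\ge1$, the function $\kappa$ decreases from $\kappa(\tau_1)=1$, with
\[
|\kappa'|\ge(q-1)\kappa/\hat x=(q-1)\kappa\rho(1-\gamma)/y .
\]
Integrating by parts and using \eqref{eq:DW}, we get
\[
\int_\bbR F\,dt\le-\eta\int_{\tau_1}^0W|\kappa'|\,d\tau+\int_{\tau_1}^0\kappa(1-\rho)F(x,y)\,d\tau .
\]
By \eqref{eq:YA} at $\gamma=\gamma(\omega)$, the second term in the definition of $W$ is at least $(\alpha/n)y^{1-n}/(1+n\gamma)$. Applying Fubini's theorem to the first term, we conclude that
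\[
\int_\bbR F\,dt\le\int_{\tau_1}^0y^{-n}\{P_0-\eta(P_1+P_2)\}\,d\tau,
\]
where
\[
P_0=\frac{\kappa(1-\rho)(1-\gamma)\psi'}q,\quad P_1=(1-\kappa)\psi,\quad
P_2=\frac{\alpha(q-1)}n\,\frac{\kappa\rho(1-\gamma)}{1+n\gamma}.
\]
Now $1-\kappa\ge(q-1)\rho^{q-2}(1-\rho)$, and $(1+n\gamma)\psi'^2\le4nq\,\psi$ by \eqref{eq:psi}. Therefore
\[
P_0^2\le\frac{4n^2}{\alpha q(q-1)^2}\,P_1P_2=O(n^{-1/2})\,P_1P_2 .
\]
For large $n$ this gives $P_0\le2\eta\sqrt{P_1P_2}\le\eta(P_1+P_2)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:S}]
(i) If $q<2$, then $J_\alpha$ takes negative values by Lemma \ref{le:loc}. For elliptical $v$, a linear map reduces the problem to $v(x)=|x|$. Then $|Z+u|$ has the law of $|z_0+|u|Z|$ for a fixed unit vector $z_0$, and $|x|^{-\alpha}$ is superharmonic for $0<\alpha\le n-2$. So $\E|Z+u|^{-\alpha}\le1$.

(ii) The inequality $\E\,v(Z+u)^{-\alpha}\le1$ passes to smaller $\alpha>0$ by Jensen's inequality, and to limits in $\alpha$ by Fatou's lemma. By Theorem \ref{th:F} it holds for $\alpha=(n-3)/2$. So the safe exponents form an interval $[q_n,n)$ with $2\le q_n\le(n+3)/2$.

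For the lower bound, let $q=q_n$, $C>0$ and $u=(0,\dots,0,1)$. Consider the convex gauge
\[
v(z,t)=\max\{|z|-t/q,\ -t,\ |z|+Ct\},\qquad(z,t)\in\bbR^{n-1}\times\bbR .
\]
Every $\phi_\zeta$ equals $\phi(t)=\max\{1-t/q,-t,1+Ct\}$. For $t\le-q/(q-1)$ we have $x=-t$, $T=0$ and $y=1$. By \eqref{eq:slice}, safety implies
\[
\frac1{e(q-1)}\le\int_{q/(q-1)}^\infty s^{-q}ds\le\int x^{-q}y^{-\alpha}dt\le\int\phi^{-n}dt\le\frac{q+1/C}{n-1}.
\]
Now let $C\to\infty$.

(iii) By Lemma \ref{le:S}, \eqref{eq:slice} and approximation of $v$, we have $q_n\le c\sqrt n$ for every $c>e^{-1/2}$ and all large $n$. Part (ii) gives the matching lower bound.
\end{proof}

\section{Examples}\label{sec:ex}

We now consider the two further models of \cite[Section 5]{K}, with the invariant priors used there.

\subsection{Affine shapes}

A figure of $n+1$ landmarks in $\bbR^k$ is represented, after centering, by an $n\times k$ matrix $Y$, where $n\ge k+1$. Its density is proportional to
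\[
\tilde f\bigl((Y-M)^T\Sigma_0^{-1}(Y-M)\Phi^{-1}\bigr),
\]
with $\Sigma_0$ known and $\tilde f(AB)=\tilde f(BA)$. The positive definite matrix $\Phi$ is the nuisance parameter, and $G={\rm GL}_k$. The common likelihood found in \cite{K} simplifies to
\[
p(Y,M)=\det\{(Y-M)^T\Sigma_0^{-1}(Y-M)\}^{-n/2}.
\]

\begin{theorem}
This common likelihood is Fisher consistent if and only if $n\ge k+2$, that is, if and only if there are at least $k+3$ landmarks.
\end{theorem}

\begin{proof}
Take the polar decomposition $\Sigma_0^{-1/2}(Y-M_*)=ZR$. By left orthogonal invariance, $Z$ is a uniformly distributed orthonormal $k$-frame, independent of the positive definite matrix $R$. Hence $\E(\log\Lambda\,|\,R)=-nJ(A)$, where
\[
A=\Sigma_0^{-1/2}(M_*-M)R^{-1},\qquad J(A)=\tfrac12\E\log\det\{(Z+A)^T(Z+A)\}.
\]

We first show that replacing a column $a_i$ of $A$ by zero does not increase $J$. Let $\Xi$ be an independent $n\times k$ standard normal matrix. Then $J(A)$ differs from $\E\log|\det\{\Xi^T(Z+A)\}|$ by a finite constant. Condition on $\Xi$ and on all columns of $Z$ except $z_i$. The determinant is $\langle b,z_i\rangle+\langle b,a_i\rangle$ for a fixed vector $b$ that does not involve $a_i$. The column $z_i$ is uniform on the unit sphere of a space of dimension $d=n-k+1\ge2$. So $\langle b,z_i\rangle$ has the law of $\rho\cos\vartheta$, where $\vartheta$ is a uniform angle independent of $\rho\ge0$. The claim follows from the classical inequality
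\[
\frac1{2\pi}\int_0^{2\pi}\log|\rho\cos\vartheta+c|\,d\vartheta\ge\log\frac\rho2,
\]
which is a case of Jensen's formula and is an equality for $c=0$.

Next suppose that $A$ has exactly one nonzero column $a_i$. Let $P$ be the projection onto the orthogonal complement of the other columns of $Z$. Then $J(A)=\E\log|z_i+Pa_i|$, and $Pa_i\ne0$ almost surely. If $d\ge3$, this is positive by Theorem \ref{th:F} for the Euclidean norm. Hence $J(A)>0$ for every $A\ne0$.

If $d=2$, the same expectation is $\E\log\max(1,|Pa_i|)$, which vanishes for $|a_i|\le1$. Since $J(AC)=J(A)$ for orthogonal $C$, we get $J(A)=0$ for all $A$ of rank one and norm at most $1$. Take $\Phi=I_k$ and a generator that confines the eigenvalues of $R$ to $[1,2]$. Then $\E\log\Lambda=0$ whenever $M-M_*$ is small and of rank one.
\end{proof}

\subsection{PCA}

Here $X$ is an $n\times k$ matrix whose density is a function of $\tr(X\Sigma^{-1}X^T)$, with $\Sigma=g^2P\Lambda_0P^T$. The diagonal matrix $\Lambda_0$ is known and has distinct positive entries. The parameter of interest is the orthogonal matrix $P$, up to the signs of its columns. The common likelihood is
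\[
p(X,[P])=\{\tr(XP\Lambda_0^{-1}P^TX^T)\}^{-kn/2}.
\]
By \cite[Example 3.3]{K}, it equals the density of $X/\|X\|$ up to a factor that does not involve $P$, and different $[P]$ give different densities. So $\Lambda$ is a true likelihood ratio, and the common likelihood is Fisher consistent and safe for all $n$ and $k$. No condition on the dimension appears because the actions of $H$ and $G$ commute, so the orbits of $G$ do not move with $[P]$.

\section{Concluding remarks}\label{sec:end}

Marginal equivalence holds in every dimension, for every contour and for every relatively invariant prior, but the validity of the resulting inference depends on all three. For convex $v$-spherical location models, dimension three suffices for Fisher consistency. The noninformative prior is never safe in these models. The exponent $q$ needed for safety rises from $2$ for ellipsoids to about $\sqrt{n/e}$ for general convex bodies. We have not determined $q_n$ for fixed $n$, nor whether a single $q<3$ is safe for all convex bodies in $\bbR^3$.

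\end{document}
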